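# How to estimate individual-average effects in stepped wedge trials with unknown population sizes? A sharp threshold under repeated random sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** The individual-average treatment effect weights each cluster by the size of its source population, and existing methods need that size to be observed. We study stepped wedge trials in which it is unobserved, each period draws an independent simple random sample, and records can be linked across periods. Let $I$ be the number of clusters, and let $\lambda$ be the expected number of matched record pairs in a cluster of the largest allowed size. Suppose that outcomes are bounded, that enrollment sizes are fixed with no period dominating, and that the largest size is at least $I$ and within a constant factor of the mean size. We prove that uniformly consistent estimation is possible if and only if $\lambda\log I\to\infty$. We also prove a sharp threshold at $\lambda=c^*\log I$, for a universal constant $c^*$ between $0.090$ and $0.102$. Above it, a model-robust estimator is asymptotically equivalent to its counterpart with known sizes. Below it, every estimator is polynomially slower than $I^{-1/2}$ in the worst case. The exact minimax exponent is characterized throughout, and is given in closed form for $\lambda\le(\log I)/(4+\pi^2)$.

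## 1. Introduction

A stepped wedge cluster randomized trial (SW-CRT) often enrolls only part of the population that each cluster serves. Two average effects are then of interest. The cluster-average effect counts each cluster once, and the individual-average effect counts each member of the source populations once (Kahan et al., 2023). The second measures the benefit per person of a full rollout. When effects vary with population size, the two can have opposite signs.

Wang, Wang and Li (2024) developed model-robust inference for cluster-average effects in a framework where the source population size $N_i$ may be unknown. They left the individual-average effect as their first open problem, noting that it generally calls for knowledge of $N_i$. In parallel-arm trials, Wang, Park, Small and Li (2024) and Bugni et al. (2025) use observed population sizes to estimate it. In SW-CRTs, Chen and Li (2025) and Fang et al. (2026) handle informative sizes by taking the enrolled individuals as the population, and Lyu and Wang (2026) introduce an assumption that excludes effect modification by population size.

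The framework of Wang, Wang and Li (2024) allows one person to be enrolled in several periods. Under independent sampling this happens more often in smaller populations, so the trial contains a capture-recapture study in every cluster. Estimating a single population size from such data is classical (Chapman, 1951; Darroch, 1958; Pathak, 1964; Berg, 1974). Our problem differs because the noise in the estimated sizes averages out over clusters while their bias does not. It also differs because most clusters may have no repeat enrollment at all.

Our contributions are two-fold, and both assume independent simple random samples with linked records. First, we determine when the individual-average effect is identified and give conditions for model-robust inference. Second, and mainly, we determine the minimax cost of not knowing the sizes, over all estimators and under the size conditions stated in the Summary. For a fixed number of periods and populations of size up to $\bar N$, consistency requires enrollment per cluster of larger order than $(\bar N/\log I)^{1/2}$. The cost disappears to first order at a sharp threshold of order $(\bar N\log I)^{1/2}$.

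The closest mathematical work concerns unseen species. Wu and Yang (2019) obtained a rate of the same square-root exponential form for support size estimation, with the exponent determined up to constant factors. Our bias correction follows their idea of polynomial approximation. Our lower bound follows the duality method of Donoho and Liu (1991) and Polyanskiy and Wu (2019), the latter of whom also use complex analysis. The new steps are a reduction of the finite-population problem to one extremal problem for entire functions, and matching constructions for that problem.

## 2. Notation and assumptions

Consider $I$ clusters observed in periods $t=1,\dots,J$, with $J\ge2$ fixed. Cluster $i$ starts treatment in period $Z_i\in\{1,\dots,J\}$ and has a source population of $N_i$ individuals. Individual $k$ has baseline covariates $X_{ik}$. The observed outcome $Y_{itk}$ equals the potential outcome $Y_{itk}(z)$ if $Z_i=z\le t$, and equals $Y_{itk}(0)$ if $Z_i>t$. In period $t$, the trial enrolls $n_{it}\in\{1,\dots,N_i\}$ individuals. Let $\mathcal F_i$ collect $N_i$, $Z_i$, the sizes $n_{it}$, and all covariates and potential outcomes.

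**A1.** (*Super-population sampling*) Clusters are independent and identically distributed, outcomes lie in $[0,1]$, and $N_i\le\bar N\le\kappa E(N_i)$ for a fixed $\kappa>1$.

**A2.** (*Staggered randomization*) $Z_i$ is independent of the population size, covariates and potential outcomes. Each sequence has a fixed positive probability.

**A3.** (*Repeated random sampling with linkage*) Given $\mathcal F_i$, the $J$ samples are independent simple random samples without replacement. The analyst sees which records belong to the same person, but sees neither $N_i$ nor the labels $k$.

The distribution of a cluster and the bound $\bar N$ may change with $I$. Assumption A3 restricts the dependence between periods, which Wang, Wang and Li (2024) leave free. Unlike their enrollment assumption, it lets the enrolled sizes depend on $N_i$, on treatment and on outcomes.

Write
$$M_i=\sum_t n_{it},\qquad Q_i=\sum_{t<t'}n_{it}n_{it'},\qquad R_i=M_i-\#\{\text{distinct persons enrolled}\}.$$
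Thus $R_i$ counts repeat enrollments, and $Q_i/N_i$ is the expected number of pairs of records from the same person. We drop $i$ when the sizes are fixed, and put $n_{\max}=\max_t n_t$. Let $(N)_s=N(N-1)\cdots(N-s+1)$. The symbol $\pi$ always denotes $3.14\ldots$

## 3. Individual-average estimands and their identification

Fix a period $j$ and an exposure time $d$ with $1\le d\le j\le J-1$. The estimand is
$$\Delta=\mu_1-\mu_0,\qquad \mu_1=\frac{E\sum_{k=1}^{N_i}Y_{ijk}(j-d+1)}{E(N_i)},\qquad \mu_0=\frac{E\sum_{k=1}^{N_i}Y_{ijk}(0)}{E(N_i)}.$$
No treatment effect structure is assumed. Let $G_{i1}=1\{Z_i=j-d+1\}$ and $G_{i0}=1\{Z_i>j\}$, and let $\bar Y_i$ be the mean observed outcome in period $j$.

For given enrolled sizes, define coefficients $C_r$ and a weight $w$ by
$$D(N)=\prod_t (N)_{n_t}=\sum_{r\ge0}C_r\,(N)_{M-r},\qquad w(r)=M-r+\frac{C_{r+1}}{C_r}.\tag{1}$$
This is the classical size estimator of Pathak (1964) and Berg (1974), and it reduces to Chapman's when $J=2$. Write $w_i=w(R_i)$, computed from the enrolled sizes of cluster $i$.

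**Theorem 1.** *Assume A1–A3.*

*(a) If $Q_i/N_i\ge\lambda>0$ almost surely, then*
$$\left|\frac{E(w_iG_{i1}\bar Y_i)}{E(w_iG_{i1})}-\frac{E(w_iG_{i0}\bar Y_i)}{E(w_iG_{i0})}-\Delta\right|\le\frac1{2(e^{\lambda}-1)}.$$

*(b) Suppose the enrolled sizes are fixed and $N_i$ is known to lie in a set $\mathcal N\subset\{n_{\max},\dots,\bar N\}$ containing $\bar N$. Then $\Delta$ is identified at every distribution in the model if and only if $|\mathcal N|\le M-n_{\max}+1$.*

Part (b) shows that exact identification fails when populations may greatly exceed total enrollment and their sizes are otherwise unrestricted. Part (a) shows that the failure is exponentially small in $\lambda$. The useful question is therefore how this error compares with sampling error.

## 4. Model-robust inference with recapture weights

Let $f_a(X;\widehat\beta)$ predict the period-$j$ outcome under condition $a\in\{0,1\}$. It may come from any working model, including a mixed model or generalized estimating equations. Let $\bar f_{ia}(\beta)$ be its mean over the period-$j$ sample. For cluster weights $W_i$, we use the standardization form of Fang et al. (2026):
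$$\widehat u_a=\frac{\sum_iW_i\bar f_{ia}(\widehat\beta)}{\sum_iW_i},\qquad \widehat v_a=\frac{\sum_iW_iG_{ia}\{\bar Y_i-\bar f_{ia}(\widehat\beta)\}}{\sum_iW_iG_{ia}},\qquad \widehat\Delta(W)=\widehat u_1+\widehat v_1-\widehat u_0-\widehat v_0 .$$
The sandwich variance estimator is $\widehat V=\sum_iW_i^2(\widehat e_{i1}-\widehat e_{i0})^2$, where
$$\widehat e_{ia}=\frac{\bar f_{ia}(\widehat\beta)-\widehat u_a}{\sum_lW_l}+\frac{G_{ia}\{\bar Y_i-\bar f_{ia}(\widehat\beta)-\widehat v_a\}}{\sum_lW_lG_{la}}.$$

We impose two regularity conditions, neither of which requires a correct working model. The functions $f_a$ and their first two $\beta$-derivatives are uniformly bounded on a convex parameter set of fixed dimension. Also, $\widehat\beta-\beta_I=O_p(I^{-1/2})$ for some nonrandom $\beta_I$.

Let $u_a=E\{\sum_kf_a(X_{ik};\beta_I)\}/E(N_i)$ and $v_a=\mu_a-u_a$. Define $\xi_i=\xi_{i1}-\xi_{i0}$, where
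$$\xi_{ia}=\bar f_{ia}(\beta_I)-u_a+G_{ia}\{\bar Y_i-\bar f_{ia}(\beta_I)-v_a\}/P(G_{ia}=1).$$
For weights that are functions of $(\mathcal F_i,R_i)$, consider three conditions as $I\to\infty$:

- **W1.** $E|E(W_i\mid\mathcal F_i)-N_i|/E(N_i)=o(I^{-1/2})$.
- **W2.** $\{W_i/E(N_i)\}^2$ is uniformly integrable.
- **W3.** $E(W_i-N_i)^2/\{E(N_i)\}^2\to0$.

**Theorem 2.** *Assume A1–A3 and the regularity conditions.*

*(a) If W1 and W2 hold and $E(W_i^2\xi_i^2)/\{E(N_i)\}^2$ is bounded away from zero, then $\widehat V^{-1/2}\{\widehat\Delta(W)-\Delta\}\xrightarrow{d}N(0,1)$.*

*(b) If W1–W3 hold, then $\widehat\Delta(W)-\widehat\Delta(N)=o_p(I^{-1/2})$, where $\widehat\Delta(N)$ uses the true sizes and the same predictions.*

*(c) If $Q_i/N_i\ge\lambda$ almost surely and $\lambda-\frac12\log I\to\infty$, then the weights $w_i$ satisfy W1–W3.*

The weights in (c) need no knowledge of $\bar N$. We next ask how much overlap is needed by the best possible estimator.

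## 5. The minimax cost of unknown population sizes

**A4.** (*Fixed enrollment*) The sizes $n_1,\dots,n_J$ are nonrandom, $n_{\max}\le(1-c_0)M$ for a fixed $c_0>0$, and $\bar N\ge I$.

Put $\lambda=Q/\bar N$ and
$$\mathcal R_I=\inf_{\widehat\Delta}\ \sup\ E|\widehat\Delta-\Delta|.$$
The infimum is over all estimators, which may use $\bar N$. The supremum is over all distributions satisfying A1–A3 with the given design, $\bar N$ and $\kappa$.

The answer is governed by an extremal problem. For $\alpha>0$, let
$$\psi_\alpha(s)=\inf_{x\ge\alpha}\tfrac12(x+s^2/x),\qquad \varphi_\alpha(z)=\psi_\alpha(|z|)-\operatorname{Re}z .$$
Note that $\psi_\alpha(s)=s$ for $s\ge\alpha$. For $L\ge0$, define
$$\Gamma(\alpha,L)=\sup\Big\{\log|F(0)|:\ F\text{ entire},\ |F|\le1\text{ on }[\alpha,\infty),\ \log|F|\le \tfrac L2+\varphi_\alpha\text{ on }\mathbb C\Big\}.\tag{2}$$
Up to normalization, $F$ represents the relative bias of a weight as a function of $Q/N$. Its growth in the complex plane represents the variance of that weight. Lemma 3 shows that $\gamma(c)=\lim_{L\to\infty}\Gamma(cL,L)/L$ exists and that $\gamma(c^*)=1/2$ has a unique solution $c^*$.

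**Theorem 3.** *Assume A1–A4 and let $I\to\infty$.*

*(a) $\mathcal R_I\to0$ if and only if $\lambda\log I\to\infty$.*

*(b) If $\lambda\log I\to\infty$ and $\lambda/\log I\to0$, then*
$$\mathcal R_I=\exp\big[-\{2+o(1)\}\sqrt{\lambda\log I}\,\big].$$

*(c) If $\lambda/\log I\to c\in(0,\infty)$, then $\mathcal R_I=I^{-\min\{\gamma(c),1/2\}+o(1)}$. For $c\le1/(4+\pi^2)$,*
$$\gamma(c)=\frac{\arcsin(\pi\sqrt c)}{\pi}+\sqrt{c(1-\pi^2c)}.$$

*(d) If $\liminf\lambda/\log I>c^*$, there are weights, depending on the data only through $R_i$, that satisfy W1–W3. If $\limsup\lambda/\log I<c^*$, then $\mathcal R_I\ge I^{-1/2+\delta}$ for some $\delta>0$ and all large $I$. Moreover,*
$$0.0902\ldots=\frac{\arctan(2/\pi)}{2\pi}\le c^*\le\frac1{\pi^2}=0.1013\ldots$$

Neither $\gamma$ nor $c^*$ depends on $J$, $\kappa$ or the randomization probabilities. With $n$ participants per period, the threshold in (d) is
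$$n=\left\{\frac{2c^*\,\bar N\log I}{J(J-1)}\right\}^{1/2}.$$
If $n$ exceeds this value by a fixed factor, Theorem 2(b) shows that replacing the weights by the true sizes changes nothing to first order. If $n$ falls short by a fixed factor, no method attains the usual rate uniformly.

**Remark 1.** Part (a) allows $\lambda\to0$. Consistent estimation is thus possible even when, among the large clusters that dominate the estimand, a fraction tending to one have no repeat enrollment.

**Remark 2.** For $\lambda\le\log I$ and $\lambda\log I\ge1$, the classical weight has relative bias $\{1+o(1)\}e^{-\lambda}$ at $N_i=\bar N$, by Lemmas 1 and 4. It therefore satisfies W1 uniformly only beyond $\lambda=\frac12\log I$. Part (d) lowers this requirement by a factor of at least $\pi^2/2$.

## 6. A numerical illustration

Suppose $J=6$, $n=50$ and $\bar N=5000$, so that each period samples 1% of the largest population. Then $\lambda=7.5$, and the bound in Theorem 1(a) is below $0.0003$ on the risk difference scale. The trial analyzed by Wang, Wang and Li (2024) sampled about 120 people per cluster in each period, about 15% of the source population. Three independent samples of that size give $Q/N\approx54$ and a bound below $10^{-23}$. These figures evaluate the bound; they do not come from simulations or a reanalysis.

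## 7. Discussion

Under repeated random sampling, record linkage can replace knowledge of the source population sizes, and Theorem 3 says how much overlap is needed. This gives a reason to retain pseudonymous identifiers in cross-sectional SW-CRTs. With realistic numbers of clusters, we suggest the weights (1) together with the bound in Theorem 1(a). The corrected weights are an asymptotic construction whose small-sample behavior we have not studied.

Two limitations remain. First, A3 requires a closed population, equal sampling probabilities and accurate linkage. These conditions need scrutiny where no sampling frame exists, and unequal probabilities can obstruct identification of population sizes (Link, 2003). Second, we have a closed form for $\gamma$ only up to $1/(4+\pi^2)\approx0.072$. We prove that the threshold is sharp, but we only bracket its value.

## Appendix: Proofs

### A.1 Lemmas

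For given enrolled sizes, $E_N$ denotes expectation over the sampling in a population of size $N\ge n_{\max}$. Write $p_r(N)=P_N(R=r)$ and $x=Q/N$. Unsubscripted constants $C$ may change between lines. Let $\operatorname{sinc}u=\sin u/u$.

**Lemma 1.** *(a) We have $p_r(N)=C_r(N)_{M-r}/D(N)$, and $C_r>0$ exactly when $0\le r\le M-n_{\max}$. Given $R$, the law of the linkage pattern is free of $N$, and each period's sample is a simple random sample. Also $(Q-2rM)_+^r/r!\le C_r\le Q^r/r!$.*

*(b) $N-E_Nw=(N)_{M+1}/D(N)\in[0,Ne^{-x}]$.*

*(c) $E_N(w-N)^2\le6J^2N^2/x$ and $E_Nw^4\le CN^4$, with $C$ depending only on $J$.*

*Proof.* (a) Order the records by period, and at random within periods. A linkage pattern is a partition of the records into blocks with at most one record per period. Of the $D(N)$ equally likely assignments of persons to records, $(N)_{M-r}$ produce a given pattern with $M-r$ blocks. Hence $C_r$ in (1) counts such patterns. Given the pattern, the blocks receive a uniformly random list of distinct persons. This proves the distributional claims.

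The bounds on $C_r$ use the rook representation of partitions (Goldman, Joichi and White, 1975). Link each record to the next record in its block. A pattern then becomes a set of $r$ links, chosen from the $Q$ cross-period pairs, with no two links sharing a start or sharing an end. For such a set $S$, let $g(S)$ be the number of links that can be added, and let $Q_r$ be its average over sets of size $r$. Double counting gives
$$(r+1)C_{r+1}=Q_rC_r,\qquad Q_r\le Q_0=Q.$$
Adding a link lowers $g$ by at most $2M$. Therefore, for $1\le r\le M-n_{\max}$,
$$rC_rQ_r\ge\sum_{|S|=r-1}g(S)\{g(S)-2M\}\ge C_{r-1}Q_{r-1}(Q_{r-1}-2M).$$
Thus $Q_r\ge Q_{r-1}-2M$, and the bounds follow.

(b) Since $N(N)_s=(N)_{s+1}+s(N)_s$,
$$ND(N)=(N)_{M+1}+\sum_r\{C_{r+1}+(M-r)C_r\}(N)_{M-r}.$$
This gives the identity, whose right side equals $(N-M)p_0(N)$ and vanishes for $N\le M$. Number the records $s=0,\dots,M-1$, and let $\sigma_s$ count earlier records in the same period. Then $\sum_s(s-\sigma_s)=Q$, and for $N>M$,
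$$p_0(N)=\prod_s\Big(1-\frac{s-\sigma_s}{N-\sigma_s}\Big)\le e^{-x}.$$

(c) $R$ is at least the sum of the overlaps between the largest sample and the other samples. These overlaps are independent hypergeometric variables with total mean $n_{\max}(M-n_{\max})/N\ge x/J$. Hoeffding (1963, Theorem 4) shows that convex functions of a sample sum have no larger expectation without replacement than with replacement. Hence $E_Ns^R\le e^{-(1-s)x/J}$ on $[0,1]$. Integrating against $(1-s)^{\ell-1}/(\ell-1)!$ gives
$$E_N\{(R+1)\cdots(R+\ell)\}^{-1}\le(J/x)^\ell.\tag{3}$$
As $0\le w\le N+Q/(R+1)$, the fourth moment bound follows.

Put $U_r=Q_r/(r+1)$ and $V_r=N-M+r$. Then $w(r)-N=U_r-V_r$ and $p_rU_r=p_{r+1}V_{r+1}$. Summation by parts yields
$$E_N(w-N)^2=p_0V_0\{N-w(0)\}+\sum_{r\ge1}p_rV_r\{w(r-1)-w(r)\}.$$
Here $0\le V_r\le N$ whenever $p_r>0$, and $Q_r\ge Q_{r-1}-2M$ gives
$$w(r-1)-w(r)\le1+\frac{3Q}{(r+1)(r+2)}+\frac{2M}{r+1}.$$
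Now use (3), $p_0\le1/x$, $M\le JN$ and $x\le J^2N/2$. ∎

For a measure $\nu$ on population sizes, write $\nu p_r=\int p_r\,d\nu$. Let $c_1=(1-1/\kappa)/2$.

**Lemma 2.** *Fix the enrolled sizes. On a set of admissible population sizes containing $\bar N$, let $\rho_0$ be a probability measure and $\nu$ a signed measure of total variation at most one. There are two distributions satisfying A1–A3, with sizes in that set, whose estimands differ by at least $c_1|\int N\,d\nu|/\bar N$. Their observed-data laws coincide if all $\nu p_r=0$. If $\sum_r(\nu p_r)^2/\rho_0p_r\le1/I$, then*
$$\mathcal R_I\ge\frac{c_1}{16\bar N}\Big|\int N\,d\nu\Big|.$$

*Proof.* Complete $c_1\rho_0+c_1|\nu|$ to a probability measure $\rho$ by adding mass at $\bar N$. Its mean is at least $\bar N/\kappa$. Under $P^\pm$, draw $(N,B)$ with mass $(\rho\pm c_1\nu)/2$ on $B=1$ and $(\rho\mp c_1\nu)/2$ on $B=0$. Set all treated potential outcomes to $B$, all untreated ones to zero, and all covariates to a constant. The estimands differ by $c_1\int N\,d\nu/\int N\,d\rho$.

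By Lemma 1(a), the observed data can be simulated from $(B,R)$. The Hellinger affinity between the two laws of $(B,R)$ is
$$\sum_r\{(\rho p_r)^2-(c_1\nu p_r)^2\}^{1/2}\ge1-c_1\sum_r(\nu p_r)^2/\rho_0p_r .$$
It equals one in the first case. In the second case, the $I$-fold products have affinity at least $1/2$, so the integral of their minimum is at least $1/8$. Le Cam's two-point inequality gives the result. ∎

**Lemma 3.** *For $\alpha\le L/\pi^2$, let $H(\alpha,L)=\int_0^{\sqrt\alpha}2(L-\pi^2s^2)^{1/2}ds$.*

*(a) For all $\alpha,L$ and $0<\theta\le\arctan(\pi/2)$, we have $\Gamma(\alpha,L)\le\theta L/\pi+\pi\alpha\cot\theta$. In particular, $\Gamma\le H$ when $\alpha\le L/(4+\pi^2)$.*

*(b) For $\alpha\le L/\pi^2$, we have $\Gamma(\alpha,L)\ge H(\alpha,L)-C(\alpha L)^{1/4}$ with an absolute constant $C$.*

*(c) The limit $\gamma$ exists and is concave and nondecreasing. It crosses $1/2$ at a unique $c^*$. The formula for $\gamma$ and the bounds on $c^*$ in Theorem 3 hold.*

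*Proof.* We use the relations
$$\varphi_{c\alpha}(cz)=c\varphi_\alpha(z),\qquad \varphi_\alpha(z)\ge|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2.\tag{4}$$

(a) Put $y=\cot\theta\ge2/\pi$. On the upper half-plane define
$$T(\zeta)=\log\frac{\zeta+1}{\zeta-1},\qquad z(\zeta)=\frac\alpha4(\zeta^2+y^2)T(\zeta)^2,$$
with $-\pi<\operatorname{Im}T<0$. Then $z(\mathrm iy)=0$, and $z$ extends continuously to the boundary except at $\pm1$, with $z(\infty)=\alpha$. For $F$ feasible in (2), the function $u=\log|F\circ z|$ is subharmonic.

For real $|\zeta|>1$, we have $\zeta T/2\ge1$. Hence $z\in[\alpha,\infty)$ and $u\le0$. For real $|\zeta|<1$, we have $\operatorname{Im}T=-\pi$. Hence $|z|\ge\alpha y^2\pi^2/4\ge\alpha$, and
$$u\le L/2+|z|-\operatorname{Re}z=L/2+\alpha\pi^2(\zeta^2+y^2)/2 .$$

Near $\pm1$, $u$ is at most $C\log^2|\zeta\mp1|$. Subtracting arbitrarily small multiples of the positive harmonic functions $\operatorname{Re}\{-\mathrm i(\zeta\mp1)\}^{-1/2}$ removes these exceptional points from the maximum principle. The Poisson inequality at $\mathrm iy$ therefore gives
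$$\log|F(0)|\le\int_{-1}^1\Big\{\frac L2+\frac{\alpha\pi^2}2(\zeta^2+y^2)\Big\}\frac{y\,d\zeta}{\pi(\zeta^2+y^2)}=\frac{\theta L}\pi+\pi\alpha\cot\theta .$$
The choice $\sin\theta=\pi\sqrt{\alpha/L}$ is allowed when $\alpha\le L/(4+\pi^2)$. It gives $L(\theta+\sin\theta\cos\theta)/\pi=H(\alpha,L)$.

(b) Let $v=\sqrt{\alpha L}$. Since $\Gamma\ge0$ and $H\le2v$, we may assume $v\ge4$. Put $K=\lceil\sqrt v\rceil$, $\tau=\sqrt\alpha/K$ and $P_s=2(L-\pi^2s^2\tau^2)^{1/2}$. Define
$$\Phi(\omega)=\operatorname{sinc}^2(\tau\omega/2)\prod_{s=1}^{K-1}\cos^2\Big\{\frac\tau2(\omega^2-P_s^2)^{1/2}\Big\}.$$
Each cosine is a Dolph–Chebyshev window (van der Maas, 1954), and their layering is modeled on the formula of Buyarov and Rakhmanov (1999).

The function $\Phi$ is entire of exponential type at most $\sqrt\alpha$, and it is even, nonnegative and integrable on $\mathbb R$. By the Paley–Wiener theorem,
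$$\int_{\mathbb R}\Phi(\omega)\cos(\omega\sqrt x)\,d\omega=0\qquad(x\ge\alpha).\tag{5}$$
For real $\omega$, the logarithm of the product of cosine factors is at most
$$\sum_s\tau(P_s^2-\omega^2)_+^{1/2}\le\int_0^\infty(4L-\omega^2-4\pi^2s^2)_+^{1/2}ds=\Big(\frac L2-\frac{\omega^2}8\Big)_+ .\tag{6}$$
Set
$$F(z)=\frac\tau{2\pi}\int_{|\omega|\le2\sqrt L}\Phi(\omega)\cos(\omega\sqrt z)\,d\omega .$$
The sinc factor integrates to $2\pi/\tau$. Thus (5) and (6) give $|F|\le1$ on $[\alpha,\infty)$. Since $|\omega|s-\omega^2/8\le2s^2$, (4) and (6) also give $\log|F|\le L/2+\varphi_\alpha$. So $F$ is feasible.

Both $2\tau\sqrt L$ and every $\tau P_s$ are at least $2vK^{-3/2}\ge1$. On $|\omega|\le1/\tau$, the $s$th cosine factor is therefore at least $e^{\tau P_s-1}/4$, and the sinc factor is at least $0.9$. Hence
$$\log F(0)\ge\sum_s\tau P_s-CK\ge H-2\tau\sqrt L-CK\ge H-C\sqrt v.$$

(c) The function $\Gamma$ is nondecreasing in each argument, and $0\le\Gamma\le(L+\alpha)/2$. Suppose $F_1$ and $F_2$ are feasible for $(\alpha_1,L_1)$ and $(\alpha_2,L_2)$, and put $\alpha=\alpha_1+\alpha_2$. By (4), $F_1(\alpha_1z/\alpha)F_2(\alpha_2z/\alpha)$ is feasible for $(\alpha,L_1+L_2)$. Thus $\Gamma$ is superadditive. Fekete's lemma gives the limit $\gamma$, and superadditivity makes it concave, hence continuous.

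By (a) and (b), $\gamma(c)=H(c,1)$ for $c\le1/(4+\pi^2)$, which is the stated formula. The function $e^{\alpha-z}$ is feasible when $\alpha=L$, so $\gamma(1)\ge1$. Concavity and monotonicity then give a unique crossing of $1/2$. Finally, (b) gives $\gamma(\pi^{-2})\ge1/2$, and (a) gives $\gamma(c)\le\arctan(\pi/2)/\pi+2c$. ∎

From now on, $L=\log I$ and $m=\lceil L^3\rceil$. Define
$$A_r(N)=\frac{N^r(N)_{M-r}}{D(N)},\qquad \Pi_\ell(z)=\prod_{s=M-m}^{M-\ell}\Big(1-\frac{sz}Q\Big)\quad(0\le\ell\le m+1),$$
so that $p_r(N)=C_rQ^{-r}x^rA_r(N)$. For $h=(h_0,\dots,h_m)$, define the corrected weight
$$w_h(r)=w(r)-Qh_r1\{r\le m\}.$$

**Lemma 4.** *Assume A4 and $1/L\le\lambda\le L$. The following hold for large $I$, uniformly in $r\le m$.*

*(a) $C_r=\{1+o(1)\}Q^r/r!$. For all $N\ge n_{\max}$, we have $0\le A_r(N)\le e^{-\{1-o(1)\}x}$. If $x\le2m$, then $A_r(N)=\{1+o(1)\}e^{-x}$. If $|z|\le M^{2/3}$, then $\Pi_\ell(z)=1+o(1)$ uniformly in $\ell$.*

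*(b) Put $b_0=1$ and $b_{r+1}=h_rC_r/Q^r$. For all $N\ge n_{\max}$,*
$$1-\frac{E_Nw_h}N=A_m(N)\,q_h(x),\qquad q_h(z)=\sum_{\ell=0}^{m+1}b_\ell z^\ell\Pi_\ell(z).\tag{7}$$
*Every real polynomial $q$ of degree at most $m+1$ with $q(0)=1$ equals $q_h$ for some $h$. For $\ell\ge1$ and $0<s\le M^{2/3}$,*
$$|b_\ell|\le2s^{-\ell}\max_{|z|=s}|q(z)|.\tag{8}$$

*Proof.* (a) We have $c_0M^2/2\le Q\le M^2/2$ and $Q=\lambda\bar N\ge I/L$. Thus $M$ grows faster than every power of $m$. The claims about $C_r$ and $\Pi_\ell$ follow, the former from Lemma 1(a).

If $N<M-r$, then $A_r=0$. Otherwise $N-\sigma_s\ge c_0N/2$, and
$$A_r(N)=\prod_{s<M-r}\Big(1-\frac{s-\sigma_s}{N-\sigma_s}\Big)\prod_{s\ge M-r}\Big(1+\frac{\sigma_s}{N-\sigma_s}\Big).$$
Hence $\log A_r\le-x+O(mx/M)$. If $x\le2m$, then $M/N\to0$, and expanding the logarithms gives $\log A_r=-x+O\{(mx+x^2)/M\}$.

(b) For $-1\le r\le m$, we have $(N)_{M-r}=(N)_{M-m}N^{m-r}\Pi_{r+1}(x)$. Together with Lemma 1(a,b), this gives (7). The polynomials $z^\ell\Pi_\ell$ have degree at most $m+1$ and distinct orders of vanishing at zero, so they form a basis.

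Finally, $b_\ell$ is the residue at zero of $q/(z^{\ell+1}\Pi_{\ell-1})$. Indeed, basis terms with index $\ell'>\ell$ produce no pole. For $\ell'<\ell$, the polynomial $\Pi_{\ell'}/\Pi_{\ell-1}$ has degree below $\ell-\ell'$ and produces no residue. Integration over $|z|=s$ gives (8). ∎

### A.2 Proof of Theorem 1

(a) Let $y_{ia}$ be the population mean in cluster $i$ of the potential outcome defining $\mu_a$. By Lemma 1,
$$E(w_iG_{ia}\bar Y_i\mid\mathcal F_i)=(1-\epsilon_i)N_iG_{ia}y_{ia},\qquad E(w_i\mid\mathcal F_i)=(1-\epsilon_i)N_i,$$
where $0\le\epsilon_i\le e^{-\lambda}$. Under the probability measure with density proportional to $N_iG_{ia}$, A2 shows that $y_{ia}$ has mean $\mu_a$. Under this measure, the ratio for condition $a$ differs from $\mu_a$ by $-\operatorname{Cov}(\epsilon_i,y_{ia})/(1-E\epsilon_i)$. Its absolute value is at most $e^{-\lambda}/\{4(1-e^{-\lambda})\}$. Add the two bounds.

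(b) Put $r_*=M-n_{\max}$. The functions $p_r$ span the space of functions $(N)_{n_{\max}}P(N)/D(N)$ with $P$ a polynomial of degree at most $r_*$. The function $N\mapsto N$ has this form with degree exactly $r_*+1$. By interpolation, its restriction to $\mathcal N$ lies in the span if and only if $|\mathcal N|\le r_*+1$.

In that case some function of $R$ is unbiased for $N$, and the calculation in (a) identifies $\Delta$. Otherwise some signed measure $\nu$ on $\mathcal N$ has all $\nu p_r=0$ and $\int N\,d\nu\ne0$. Lemma 2 then shows that identification fails. ∎

### A.3 Proof of Theorem 2

Divide $W_i$ and $N_i$ by $E(N_i)$. Let $T_i$ be the period-$j$ sample mean of a uniformly bounded function of $(Z_i,X_{ik},Y_{ijk})$. Lemma 1(a) gives
$$E(W_iT_i\mid\mathcal F_i)=E(W_i\mid\mathcal F_i)E(T_i\mid\mathcal F_i).$$
By W1 and W2,
$$E(W_iT_i)=E(N_iT_i)+o(I^{-1/2}),\qquad I^{-1}\sum_iW_iT_i=E(N_iT_i)+O_p(I^{-1/2}).\tag{9}$$

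First evaluate the estimator at $\beta_I$. By (9) and A2, the numerators of $\widehat u_a-u_a$ and $\widehat v_a-v_a$, divided by $I$, are $O_p(I^{-1/2})$. Their denominators, divided by $I$, tend to $1$ and $P(G_{ia}=1)$. Therefore
$$\widehat\Delta(W)-\Delta=I^{-1}\sum_iW_i\xi_i+o_p(I^{-1/2}),\qquad E(W_i\xi_i)=o(I^{-1/2}).\tag{10}$$
The gradient of $\widehat u_a+\widehat v_a$ at $\beta_I$ is a difference of two weighted means of $\partial\bar f_{ia}/\partial\beta$. It is $o_p(1)$ by (9) and A2. The Hessian is uniformly $O_p(1)$, so (10) also holds at $\widehat\beta$.

Since $\xi_i$ is bounded, W2 gives the Lindeberg condition and a weak law for $W_i^2\xi_i^2$. Also, $\max_i|I(\widehat e_{i1}-\widehat e_{i0})-\xi_i|=o_p(1)$. Thus $I\widehat V-E(W_i^2\xi_i^2)=o_p(1)$, which proves (a).

The true sizes also satisfy W1 and W2. Under W3, the mean and variance of $I^{-1/2}\sum_i(W_i-N_i)\xi_i$ tend to zero, so (10) proves (b). Part (c) follows from Lemma 1(b,c) and A1. ∎

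### A.4 Proof of Theorem 3

In Steps 1 and 2, assume $1/L\le\lambda\le L$, fix $\eta\in(0,1/2)$, and take $I$ large. Constants may depend on $\eta$ and on the fixed constants in A1–A4.

**Step 1: upper bound.** Put $\alpha=(1-\eta)\lambda$, $L'=(1-\eta)L$ and $\varepsilon=2e^{-\Gamma(\alpha,L')}$. Take a function within a factor of two of the supremum of $|F(0)|$ in (2). Divide it by its value at zero, and average it with its conjugate reflection. The resulting $F$ has real Taylor coefficients and $F(0)=1$.

Set $\widetilde F(z)=e^{(1-\eta)z}F\{(1-\eta)z\}$. Then
$$|\widetilde F(x)|\le\varepsilon e^{(1-\eta)x}\quad(x\ge\lambda),\qquad |\widetilde F(z)|\le\varepsilon e^{L'/2+(1-\eta)\psi_\lambda(|z|)}\quad(z\in\mathbb C).$$
For $\ell>m+1$, apply Cauchy's estimate at radius $\ell/(1-\eta)$ and use $\ell!\le e\sqrt\ell(\ell/e)^\ell$. The $\ell$th Taylor coefficient of $\widetilde F$ has modulus at most
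$$\varepsilon e^{L'/2}e\sqrt\ell\,(1-\eta)^\ell/\ell!\le\varepsilon(1-\eta/2)^\ell/\ell!.$$
Its Taylor polynomial $q$ of degree $m+1$ therefore satisfies $q(0)=1$ and
$$|q(x)|\le2\varepsilon e^{(1-\eta/2)x}\quad(x\ge\lambda),\qquad |q(z)|\le2\varepsilon e^{L'/2+(1-\eta/2)\psi_\lambda(|z|)}.$$
Choose $h$ with $q_h=q$. Lemma 4 gives, for every admissible $N$,
$$|E_Nw_h-N|\le2\varepsilon N.\tag{11}$$

For the variance, apply (8) with $\ell=r+1$ and $s=\sqrt{\ell x}$. This radius is allowed because $x\le JM/2$. Since $\psi_\lambda(s)\le(x+\ell)/2$,
$$b_\ell^2\le16\varepsilon^2e^{L'+(1-\eta/2)x+\ell}(\ell x)^{-\ell}.$$
Lemma 4(a) now yields
$$x^2h_r^2p_r(N)\le2b_\ell^2(\ell-1)!\,x^{\ell+1}A_r(N)\le C\varepsilon^2e^{L'}xe^{-\eta x/4}.$$
Summing over $r\le m$ gives
$$E_N(w_h-w)^2\le CmI^{1-\eta}\varepsilon^2N^2\le I\varepsilon^2N^2.\tag{12}$$

Use $W_i=w_h(R_i)$ and $f_a=0$, and clip each estimated mean to $[0,1]$. If its denominator is zero, set it to zero. Let
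$$S=I^{-1}\sum_iW_iG_{ia}(\bar Y_i-\mu_a),\qquad T=I^{-1}\sum_iW_iG_{ia},\qquad t_0=E(N_iG_{ia})\ge\bar N/C.$$
The error of the clipped mean is at most $2(|S|+|T-t_0|)/t_0$. By Lemma 1, (11) and (12), both $E|S|$ and $E|T-t_0|$ are at most $C\bar N(\varepsilon+I^{-1/2})$. Hence
$$\mathcal R_I\le C\big[I^{-1/2}+\exp\{-\Gamma((1-\eta)\lambda,(1-\eta)L)\}\big].\tag{13}$$

**Step 2: lower bound.** Let $\mathcal N$ be the set of integers $N\le\bar N$ with $0<Q/N\le2m$. All its members exceed $M$, and successive values of $Q/N$ differ by at most $Cm^2L/I$. For $s=0,\dots,m+1$, choose $N^{(s)}\in\mathcal N$ with
$$x_s=Q/N^{(s)}\in[\lambda+s,\lambda+s+1].$$
Let $\rho_0$ put mass $1/(m+2)$ on each $N^{(s)}$, and write $\|g\|^2=\sum_rg(r)^2\rho_0p_r$.

Apply the finite-dimensional minimax theorem to $\int(N-E_Ng)\,d\nu+I^{-1/2}\|g\|$. It gives
$$\max\Big\{\int N\,d\nu:\ |\nu|(\mathcal N)\le1,\ \sum_r\frac{(\nu p_r)^2}{\rho_0p_r}\le\frac1I\Big\}=\min_g\Big\{\max_{N\in\mathcal N}|E_Ng-N|+\frac{\|g\|}{\sqrt I}\Big\}.$$
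Call this value $\delta_0\bar N$, and now put $\varepsilon=\max(\delta_0,I^{-1/2})$. Apply Lemma 2 once to the maximizing $\nu$. Apply it again with a unit mass at $\bar N$ in place of $\rho_0$, and $I^{-1/2}$ times that mass in place of $\nu$. Together these give
$$\mathcal R_I\ge c_1\varepsilon/16.\tag{14}$$

Let $g$ be a minimizer, and set $h_r=\{w(r)-g(r)\}/Q$ for every possible $r$. Write $\Lambda=\varepsilon\sqrt I\,L^C$, where $C$ may increase between lines. Lemma 1(c) and $\lambda\ge1/L$ give $(E_{N^{(s)}}h_R^2)^{1/2}\le\Lambda$ for all $s$. Form $q=q_h$ from $h_0,\dots,h_m$, and put $F_0(z)=e^{-z}q(z)$. We turn $F_0$ into a feasible function for (2).

*Growth in the plane.* For $|z|\le m+1$, choose $x_s$ between $\max(\lambda,|z|)$ and $\max(\lambda,|z|)+2$. The Cauchy–Schwarz inequality and Lemma 4(a) give
$$\sum_{r\le m}|h_r|\frac{C_r}{Q^r}|z|^r\le\Lambda\Big\{\sum_{r\le m}\frac{C_r|z|^{2r}}{Q^rx_s^rA_r(N^{(s)})}\Big\}^{1/2}\le2\Lambda e^{(x_s+|z|^2/x_s)/2}.$$
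The last exponent is at most $\psi_\lambda(|z|)+1$. Hence $|q(z)|\le\Lambda e^{\psi_\lambda(|z|)}$ on this disc. Outside it, the maximum principle for $q(z)/z^{m+1}$ gives
$$|q(z)|\le\Lambda\{e|z|/(m+1)\}^{m+1}\le\Lambda e^{|z|}.$$
Therefore
$$F_0(0)=1,\qquad |F_0|\le\Lambda e^{\varphi_\lambda}\ \text{ on }\mathbb C.\tag{15}$$

*Size on the real axis.* Take $N\in\mathcal N$ with $x\le L^2+1$. By (7),
$$1-\frac{E_Ng}N=A_m(N)q(x)+x\sum_{r>m}h_rp_r(N).$$
The left side has modulus at most $\varepsilon x/\lambda$. Since $N>N^{(m)}$, the ratio $p_r(N)/p_r(N^{(m)})$ decreases in $r$. At $r=m$ it is at most $2(2/L)^me^{2m}\le e^{-m}$. The last term in the display is thus at most $xe^{-m}\Lambda=o(\varepsilon)$ in modulus. Consequently $|F_0(x)|\le2\varepsilon x/\lambda$ at these points.

The function $\varphi_\lambda$ is $2$-Lipschitz and vanishes on $[\lambda,\infty)$. By (15) and Cauchy's estimate, $|F_0'|\le e^2\Lambda$ there. Between successive points, $F_0$ therefore changes by at most $C\Lambda m^2L/I=o(\varepsilon)$. Thus
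$$|F_0(x)|\le3\varepsilon x/\lambda\qquad(\lambda\le x\le L^2).\tag{16}$$

*A feasible function.* Define
$$F_1(z)=(3\varepsilon)^{-1}F_0(z)\,e^{-\eta z}\operatorname{sinc}^2\sqrt{z/\lambda}.$$
Then $|F_1|\le1$ on $[\lambda,L^2]$ by (16), and on $[L^2,\infty)$ by (15). By (4),
$$|e^{-\eta z}|\le e^{\eta\varphi_\lambda(z)/2},\qquad \big|\operatorname{sinc}^2\sqrt{z/\lambda}\big|\le e^{2|\operatorname{Im}\sqrt z|/\sqrt\lambda}\le e^{\eta\varphi_\lambda(z)/2+1/(\eta\lambda)}.$$
So $F_1\{z/(1+\eta)\}$ is feasible in (2) with parameters $(1+\eta)\lambda$ and $L+C\log L+2/(\eta\lambda)$. Its value at zero is $1/(3\varepsilon)$. With (14), this proves
$$\mathcal R_I\ge C^{-1}\max\Big[I^{-1/2},\ \exp\Big\{-\Gamma\Big((1+\eta)\lambda,\ L+C\log L+\frac2{\eta\lambda}\Big)\Big\}\Big].\tag{17}$$

**Step 3: conclusions.** When $\lambda>L$, use the weights $w_i$. They satisfy W1–W3 by Theorem 2(c), and the last argument of Step 1 gives $\mathcal R_I\le CI^{-1/2}$. The bound $\mathcal R_I\ge c_1I^{-1/2}/16$ holds for every $\lambda$.

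(a) If $\lambda L\to\infty$, Lemma 3(b), monotonicity of $\Gamma$ and (13) give $\mathcal R_I\to0$.

Suppose instead that $\lambda L$ is bounded along a subsequence. Whenever $\lambda L<1$, multiply all $n_t$ by the least integer that makes $\lambda L\ge1$; the new value is at most $4$. This cannot increase the minimax risk, because it shrinks the set of admissible sizes and the original data can be simulated by subsampling. Lemma 3(a) and $H(\alpha,L)\le2\sqrt{\alpha L}$ show that the value of $\Gamma$ in (17) is bounded. Thus $\mathcal R_I$ stays away from zero along the subsequence.

(b) and (c) When $\lambda L\to\infty$, the second argument of $\Gamma$ in (17) is $L\{1+o(1)\}$. Lemma 3 gives $\Gamma(\alpha,L)=\{2+o(1)\}\sqrt{\alpha L}$ when $\alpha L\to\infty$ and $\alpha/L\to0$. Monotonicity of $\Gamma$ and continuity of $\gamma$ give $\Gamma(\alpha,L)/L\to\gamma(c)$ when $\alpha/L\to c>0$. Insert these limits in (13) and (17), and let $\eta\downarrow0$. Terms with $\lambda>L$ can recur only if $c\ge1>c^*$, and were covered above.

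(d) Suppose $\liminf\lambda/L>c>c^*$. Choose $\eta$ with $(1-\eta)\gamma(c)>1/2$. In Step 1 we then have $\varepsilon\sqrt I\to0$, so (11) gives W1. Equation (12) and Lemma 1(c) give W3. Since $N_i/E(N_i)\le\kappa$, W2 follows.

Finally, suppose $\limsup\lambda/L<c<c^*$. Every subsequence has a further subsequence along which $\lambda L$ is bounded or tends to infinity. In the first case, the proof of (a) bounds $\mathcal R_I$ away from zero. In the second, (17) with $\eta\downarrow0$ gives $\mathcal R_I\ge I^{-\gamma(c)+o(1)}$. As $\gamma(c)<1/2$, the proof is complete. ∎

## References

Berg, S. (1974). Factorial series distributions, with applications to capture-recapture problems. *Scandinavian Journal of Statistics* 1, 145–152.

Bugni, F., Canay, I., Shaikh, A. and Tabord-Meehan, M. (2025). Inference for cluster randomized experiments with nonignorable cluster sizes. *Journal of Political Economy Microeconomics* 3.

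Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics* 190.

Chapman, D. G. (1951). Some properties of the hypergeometric distribution with applications to zoological sample censuses. *University of California Publications in Statistics* 1, 131–160.

Chen, X. and Li, F. (2025). Model-assisted analysis of covariance estimators for stepped wedge cluster randomized experiments. *Scandinavian Journal of Statistics* 52.

Darroch, J. N. (1958). The multiple-recapture census: I. Estimation of a closed population. *Biometrika* 45, 343–359.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Fang, X., Wang, X., Heagerty, P. J., Wang, B. and Li, F. (2026). Model-robust standardization in stepped wedge cluster randomized trials. arXiv:2507.17190.

Goldman, J. R., Joichi, J. T. and White, D. E. (1975). Rook theory. I. Rook equivalence of Ferrers boards. *Proceedings of the American Mathematical Society* 52, 485–492.

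Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kahan, B. C., Li, F., Copas, A. J. and Harhay, M. O. (2023). Estimands in cluster-randomized trials: choosing analyses that answer the right question. *International Journal of Epidemiology* 52, 107–118.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

Pathak, P. K. (1964). On estimating the size of a population and its inverse by capture mark method. *Sankhyā A* 26, 75–80.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

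van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics* 25, 121–124.

Wang, B., Park, C., Small, D. S. and Li, F. (2024). Model-robust and efficient covariate adjustment for cluster-randomized experiments. *Journal of the American Statistical Association* 119. arXiv:2210.07324.

Wang, B., Wang, X. and Li, F. (2024). How to achieve model-robust inference in stepped wedge trials with model-based methods? *Biometrics* 80. arXiv:2401.15680.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.
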